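# Balanced Adaptive Data Analysis with a Fully Informed Helper

Claude

*Autonomous unpublished manuscript*

## Abstract

Nissim, Stemmer and Tsfadia showed that an efficient mechanism holding $n$ samples can be defeated with $O(n^2)$ adaptive statistical queries by a *balanced* adversary, whose analyst starts with no knowledge of the distribution. Their attack works in dimension $d=n^{\varepsilon}$ under the Computational Diffie–Hellman assumption.

We prove the same bound, under the same assumption and in the same dimension, against a much larger class of mechanisms. The $n$ samples may be replaced by any $nd$ bits from an efficient *helper* that knows the whole distribution, sees each query before it is answered, and may speak at any time. The failure probability also rises from $3/4$ to all but negligible.

More generally, we determine up to logarithmic factors how many bits of help are needed for $\ell$ queries at accuracy $\alpha$:
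$$\min\{\,d\sqrt\ell/\alpha,\ \ d^{1/3}(\ell/\alpha)^{2/3},\ \ \ell\,\}.$$
If the helper also knows all of the analyst's coins in advance, the answer is $\min\{\sqrt{d\ell}/\alpha,\ \ell\}$. To our knowledge, both characterizations are new even for imbalanced adversaries.

## 1 Introduction

An analyst who chooses each question after seeing the earlier answers can overfit the data behind those answers. Adaptive data analysis (ADA), initiated by Dwork et al. [DFH+15], asks how many such questions a mechanism can answer accurately with respect to the underlying distribution. With $n$ samples, efficient mechanisms can answer $\Omega(n^2)$ statistical queries [BNS+16, DK22]. If one-way functions exist, they cannot answer more [HU14, SU15].

In those lower bounds the analyst knows secret keys planted in the distribution. Nissim, Stemmer and Tsfadia [NST23] removed this advantage. They split the adversary into a *sampler* $\mathsf A_1$ and an *analyst* $\mathsf A_2$ that never communicate, and called such a pair *balanced*. Using identity-based encryption (IBE), they recovered the $O(n^2)$ bound.

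Their mechanism learns about the distribution in only one way, through an initial i.i.d. sample. One might hope to escape the bound by keeping a better summary of the population. One might also go back to the population just when an answer is about to cause harm. The following game permits both.

> **Game 1.1** (ADA with an assisted mechanism $(\mathsf H,\mathsf R)$).
>
> The number of queries $\ell$, the dimension $d$ and the accuracy $\alpha$ are public. The *helper* $\mathsf H$ and the *responder* $\mathsf R$ share a random tape.
>
> 1. $\mathsf A_1$ gives $\mathsf H$ a circuit that samples a distribution $\mathcal D$ over $\{0,1\}^d$. It gives nothing to $\mathsf A_2$.
> 2. $\mathsf H$ sends a *summary* $w_0$ to $\mathsf R$.
> 3. For $t=1,\dots,\ell$:
>    - $\mathsf A_2$ sends a query $q_t:\{0,1\}^d\to[-1,1]$ to both $\mathsf H$ and $\mathsf R$.
>    - $\mathsf H$ sends a possibly empty string $w_t$ to $\mathsf R$.
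>    - $\mathsf R$ sends an answer $y_t\in[-1,1]$ to $\mathsf A_2$.
>
> The mechanism fails if $|y_t-\mathbb E_{x\sim\mathcal D}[q_t(x)]|>\alpha$ for some $t$.

A round with nonempty $w_t$ is an *intervention*. The *cost* of an execution is the total length of $w_0,\dots,w_\ell$, plus $\lceil\log \ell\rceil$ bits per intervention to pay for its timing. An ordinary mechanism with $n$ samples is the special case with cost $nd$ and no interventions.

**Question 1.2.** Against a balanced adversary, are $nd$ freely chosen and freely timed bits worth more than $n$ samples?

### 1.1 Our Results

In small dimension, they are not.

**Theorem 1.3** (Lower bound, informal). *Assume that Computational Diffie–Hellman (CDH) or factoring is hard. Let $\alpha=1/10$ and $n^\varepsilon\le d\le\sqrt n$, for a constant $\varepsilon>0$. There is an efficient balanced adversary that asks $O(n^2)$ queries and defeats every efficient assisted mechanism of cost $nd$, except with negligible probability.*

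If we assume only a generic IBE scheme, the attack still defeats mechanisms that get $n$ samples together with a smaller amount of help (Corollary 3.8).

The restriction $d\le\sqrt n$ is necessary up to logarithmic factors. Above it, interventions do beat the quadratic barrier. Our second result gives the full trade-off. It also covers a *prescient* helper, which receives the analyst's code and entire random tape before the game starts.

**Theorem 1.4** (The optimal cost, informal). *Under the same assumption, let $d$ and $\ell$ be polynomially related, and let $\alpha\le 1/10$ and $\ell\ge C/\alpha^2$ for a large constant $C$. Up to a factor $\operatorname{polylog}\ell$, the least cost at which an efficient mechanism succeeds against all efficient balanced adversaries is as follows.*

| Kind of help | Cost |
|---|---|
| Summary only | $\Phi_1=d\sqrt\ell/\alpha$ |
| Summary and interventions | $\Phi_2=\min\{d\sqrt\ell/\alpha,\ d^{1/3}(\ell/\alpha)^{2/3},\ \ell\}$ |
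| Prescient helper | $\Phi_3=\min\{\sqrt{d\ell}/\alpha,\ \ell\}$ |

*One adversary gives all three lower bounds, with no logarithmic loss.*

At constant accuracy, $nd$ bits therefore buy about $n^2$, $\;n^2+n^{3/2}d$, and $n^2d$ queries in the three models. The lower bounds are proved in Section 3 and the upper bounds in Section 4.

### 1.2 Comparison with [NST23] and [DSWZ23]

Besides [NST23], the closest work is that of Dinur, Stemmer, Woodruff and Zhou [DSWZ23]. They introduced the summary-only model and proved an $\Omega(d\sqrt\ell)$ lower bound for it at constant accuracy. Their analyst knows the secret keys in the distribution, so their adversary is imbalanced. Their encryption scheme extracts from each key with a seed chosen after the summary is fixed, and its guarantee does not cover later messages.

| | Balanced? | Arbitrary summary? | Help after seeing a query? | Assumption |
|---|---|---|---|---|
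| [SU15] | No | No | No | One-way functions |
| [DSWZ23] | No | Yes | No | One-way functions |
| [NST23] | Yes | No | No | IBE, e.g. from CDH or factoring |
| Theorem 1.3 | Yes | Yes | Yes | CDH or factoring |

**Table 1:** Attacks with $O(n^2)$ queries in small dimension.

The result of [DSWZ23] retains two advantages over ours. Its assumption is weaker, and it allows the summary to be computed inefficiently.

### 1.3 Techniques

The attacks in Table 1 use encryption to confine the mechanism to a fixed small set of data points, and then run an interactive fingerprinting code. No such set exists here, since the helper can decrypt every query at every point. We instead study the responder's *default answer*, which is what it would say if the helper stayed silent in the current round. We call a point *exposed* once its ciphertext noticeably influences a default answer.

#### 1.3.1 Short Messages Expose Few Points

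Each point contains a random block of $\Theta(d)$ bits and a short digest of all the blocks. As in [NST23], the analyst first reads the public key, here the digest, through its queries. It then encrypts to each point using laconic oblivious transfer (OT) [CDG+17] and the secret-sharing method of [BLSV18].

We show that exposing a point narrows its block down to polynomially many candidates. A counting argument then limits $s$ bits of help to $O(1+s/d)$ exposed points. This argument is indifferent to when the bits are sent.

#### 1.3.2 Accurate Answers Expose Many Points

The analyst scores each point by its correlation with the answers, and discards points with large scores [Tar03, SU15]. We give a new analysis of this strategy that tolerates rounds answered with full knowledge of the query.

Accuracy forces the total score to grow by $\Omega(1/\alpha)$ per round. A set of $N$ exposed points can absorb only $O(N\sqrt\ell)$ of this total. The other points gain score essentially only through interventions, and each intervention is worth $\tilde O(\sqrt N)$. With $r$ interventions, this gives
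$$\ell/\alpha\ \lesssim\ N\sqrt\ell+r\sqrt N .$$

#### 1.3.3 Matching Mechanisms

The term $r\sqrt N$ is unavoidable. Round the empirical mean and the true mean to the same randomly shifted grid, as in replicable statistical queries [ILPS22]. With $N$ samples, the two results differ with probability $O(1/(\alpha\sqrt N))$. If the helper corrects exactly those rounds, the transcript is independent of the sample. A prescient helper can obtain nearly the same effect for many rounds at once by rejection sampling, as in [HJMR07].

### 1.4 Other Related Work

Elder [Eld16] proposed a Bayesian model of ADA in which both players share a prior. Lyu and Talwar [LT24] proved lower bounds over finite domains. Gribelyuk et al. [GLL+26] recently obtained the nearly optimal sample bound $\tilde O(\sqrt\ell/\alpha+1/\alpha^2)$. The first row of Theorem 1.4 shows that, in our range of parameters, no efficient summary improves substantially on storing that many samples.

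On the cryptographic side, big-key IBE [DGSW22] also limits the number of identities that bounded leakage can compromise. Lemma 3.4 is a statement of this kind.

### 1.5 Conclusions and Open Problems

In small dimension, the quadratic barrier survives even when the informational advantage lies with the mechanism. Three questions remain. Can the logarithmic gaps in Theorem 1.4 be closed? Does Theorem 1.3 hold at the full cost $nd$ under generic IBE? What is the optimal cost when the responder is efficient but the helper is not?

## 2 Preliminaries

### 2.1 Notations

All parameters are efficiently computable functions of $\ell$, which is assumed large. We write PPT for probabilistic polynomial time, $\operatorname{neg}(\ell)$ for a negligible function, and $\log$ for the base-two logarithm. We set $\operatorname{sign}(0)=1$. For a query $q$, its mean under $\mathcal D$ is $q(\mathcal D)$, and its average on a sample $\mathcal S$ is $q(\mathcal S)$.

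Algorithms may toss coins of rational bias. Implementing each toss with $\ell^2$ fair bits changes probabilities by at most $2^{-\ell^2}\operatorname{poly}(\ell)$, which affects none of our bounds.

### 2.2 Distributions and Random Variables

**Fact 2.1** (Standard martingale bounds). *Let $Z_1,\dots,Z_k$ be an adapted sequence, let $\mathbb E_t$ denote expectation given the past of step $t$, and let $a>0$.*

1. *If, given the past, $\Pr[|Z_t|>x]\le2e^{-x^2/V}$ for all $x\ge0$, then $\Pr[\sum_t(Z_t-\mathbb E_tZ_t)>a]\le e^{-\Omega(a^2/(kV))}$.*
2. *If $Z_t\ge0$ and $\mathbb E_tZ_t^2\le V$, then $\Pr[\sum_t(\mathbb E_tZ_t-Z_t)>a]\le e^{-a^2/(2kV)}$.*

For $\alpha\le1/10$, put $B=2\lfloor 1/(100\alpha^2)\rfloor$. Then
$$\frac1{100\alpha^2}\le B<B+1\le\frac3{100\alpha^2}.\tag{1}$$
For an index set $\mathcal J$ of size $M$, let $\mathrm{Urn}(\mathcal J)$ be the distribution on $\{\pm1\}^{\mathcal J}$ produced by a Pólya urn that starts with $B/2$ balls of each sign. Equivalently, draw $p\in[-1,1]$ with density proportional to $(1-p^2)^{B/2-1}$, and then draw independent signs $c_j$ of mean $p$. Define
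$$\mu=\frac{\sum_jc_j}{M+B},\qquad \nu_j=\frac{\sum_{i\ne j}c_i}{M-1+B},\qquad \phi_j=c_j-\mu .$$
The standard formulas for the Beta distribution give
$$\mu=\mathbb E[p\mid c],\qquad \nu_j=\mathbb E[c_j\mid c_{-j}],\qquad \mathbb E[p^{2i}]=\prod_{h=0}^{i-1}\frac{2h+1}{B+2h+1}.$$
Beta priors were used for fingerprinting in [SU17]. We need the following discrete facts.

**Lemma 2.2.** *Let $c\sim\mathrm{Urn}(\mathcal J)$.*

1. *$\sum_j\phi_j=B\mu$.*
2. *For every function $F$,*
$$\mathbb E[F(c)\phi_j]=\frac{M+B-1}{M+B}\;\mathbb E\Big[(1-\nu_j^2)\,\frac{F(c_{-j},1)-F(c_{-j},-1)}2\Big].$$
3. *For all real $a_j$ and $u$, we have $\mathbb E\,e^{\sum_ja_j\phi_j}\le e^{\sum_ja_j^2/2}$ and $\mathbb E\,e^{uB\mu}\le e^{u^2B/2}$.*
4. *$\mathbb E\mu^2\le100\alpha^2$. If $M\ge99B$, then $\mathbb E|\mu|\ge3.28\,\alpha$.*

*Proof.* Item 1 is immediate. For Item 2, note that $\phi_j=\frac{M+B-1}{M+B}(c_j-\nu_j)$. Given $c_{-j}$, the sign $c_j$ equals $\pm1$ with probability $(1\pm\nu_j)/2$, and the identity follows.

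For Item 3, we have $\phi_j=\mathbb E[c_j-p\mid c]$. By Jensen's inequality we may replace $\phi_j$ by $c_j-p$, and Hoeffding's lemma then applies given $p$. Likewise we may replace $\mu$ by $p$. The variable $p$ is symmetric, and its even moments are at most those of a Gaussian of variance $1/B$.

For Item 4, expanding the square gives $\mathbb E\mu^2=\frac{M}{(M+B)(B+1)}\le 1/B\le100\alpha^2$. Also $\mathbb E\mu^4\le\mathbb Ep^4\le3/(B+1)^2$. If $M\ge 99B$, Hölder's inequality and (1) give
$$\mathbb E|\mu|\ge\frac{(\mathbb E\mu^2)^{3/2}}{(\mathbb E\mu^4)^{1/2}}\ge\frac{0.99^{3/2}}{\sqrt{3(B+1)}}\ge3.28\,\alpha.\qquad\square$$

### 2.3 Cryptographic Primitives

We use laconic OT in which each receiver holds only one block of the database.

**Definition 2.3** (Block OT). Let $m,L\le\operatorname{poly}(\lambda)$. A *block OT* consists of three polynomial-time algorithms, the last of them deterministic.

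- $\mathsf{Setup}(1^\lambda,X)$ takes $X=(x_1,\dots,x_m)\in(\{0,1\}^L)^m$. It outputs a public key $\mathsf{pk}$ and strings $\pi_1,\dots,\pi_m$.
- $\mathsf{Send}(\mathsf{pk},j,i,b_0,b_1)$ takes $j\in[m]$, $i\in[L]$ and $b_0,b_1\in\{\pm1\}$. It outputs a ciphertext $e$.
- $\mathsf{Receive}(\mathsf{pk},j,i,x_j,\pi_j,e)$ outputs $b_{x_{j,i}}$ on such a ciphertext.

*Privacy* requires the following for uniform $X$. A PPT distinguisher gets $(X,\mathsf{pk},\pi_1,\dots,\pi_m)$ and chooses $(j,i,b_0,b_1)$. It has negligible advantage in telling $\mathsf{Send}(\mathsf{pk},j,i,b_0,b_1)$ from $\mathsf{Send}(\mathsf{pk},j,i,b,b)$, where $b=b_{x_{j,i}}$.

**Theorem 2.4** (Essentially [CDG+17, DG17]). *Assume that CDH or factoring is hard, and let $m$ and $L/\lambda$ be powers of two. There is a block OT in which $|\pi_j|=\lambda\log m$ and $|\mathsf{pk}|$ is a fixed polynomial in $\lambda$, independent of $m$ and $L$.*

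Since the length of $\pi_j$ matters to us, Appendix A gives the derivation.

### 2.4 Assisted Adaptive Data Analysis

Queries in Game 1.1 are given as circuits. A mechanism is PPT if both its parts run in time polynomial in $\ell$, $d$ and the sizes of their inputs. We assume that the responder returns some answer on every input. Helpers are not prescient unless we say so.

A mechanism is *$(s,r)$-bounded* if it always has cost at most $s$ and makes at most $r$ interventions. We call $w=(w_0,\dots,w_\ell)$ the *advice*.

**Observation 2.5.** *At most $2^{4s+2}$ advice sequences have cost at most $s$.*

Indeed, write $w_0$ and then, for each intervention, a separator, the round number and the message. This is a ternary string of length at most $2s$.

The following result is used only for the upper bound $\Phi_1$.

**Theorem 2.6** ([DK22, Corollary 1.3], [GLL+26, Theorem 1.2]). *An ordinary mechanism can answer $\ell$ adaptive queries to accuracy $\alpha$, with probability $9/10$, from $(\sqrt\ell/\alpha+\alpha^{-2})\operatorname{polylog}(\ell/\alpha)$ samples. For constant $\alpha$, $O(\sqrt\ell)$ samples suffice.*

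Both mechanisms run in polynomial time. The one in [DK22] adds independent noise to empirical means. The one in [GLL+26] performs a capped number of noisy threshold tests and convex quadratic optimizations over sample weights.

## 3 Constructing a Balanced Adversary via Laconic OT

Fix a constant $\varepsilon\in(0,1)$, and suppose $\ell^\varepsilon\le d\le\ell^{1/\varepsilon}$. Let $m$ be the power of two in $[\ell^2,2\ell^2)$, and set
$$k=\lfloor\ell/2\rfloor,\qquad\sigma=\sqrt{60k},\qquad\gamma=\frac1{100m}.$$
Apply Theorem 2.4 with $\lambda=\lceil\ell^\delta\rceil$, where the constant $\delta>0$ is small enough that $|\mathsf{pk}|+(\lambda+1)\log m\le\ell^\varepsilon/4$. Choose $L\in(d/4,d/2]$ so that $L/\lambda$ is a power of two.

To encrypt $b\in\{\pm1\}$ to index $j$, draw uniform signs $u_1,\dots,u_L$ with product $b$, and output
$$\mathsf{Enc}_j(b)=\big(\mathsf{Send}(\mathsf{pk},j,i,u_i,u_i)\big)_{i\in[L]}.$$
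The holder of $(x_j,\pi_j)$ decrypts by receiving all the $u_i$ and multiplying them.

> **Algorithm 3.1** (Sampler $\mathsf A_1$).
>
> 1. Draw $X$ uniformly and run $\mathsf{Setup}(1^\lambda,X)$.
> 2. For $j\in[m]$, form the *record* $(j,\mathsf{pk},x_j,\pi_j)$, padded to $d$ bits.
> 3. Let $\mathcal D$ be uniform over the records. Give the helper a sampling circuit that lists them explicitly.

> **Algorithm 3.2** (Analyst $\mathsf A_2$).
>
> 1. Query each bit of the $\mathsf{pk}$ field, encoded as $\pm1$. Read $\mathsf{pk}$ from the signs of the answers.
> 2. Set the *scores* $S_1,\dots,S_m$ to $0$. For the *tracing rounds* $t=1,\dots,k$:
>    - Let $\mathcal J_t=\{j:|S_j|\le\sigma\}$ be the set of *active* indices.
>    - Draw $c_t\sim\mathrm{Urn}(\mathcal J_t)$, with associated values $\mu_t$ and $\phi_{t,j}$.
>    - For $j\in\mathcal J_t$, draw $e_{t,j}\sim\mathsf{Enc}_j(c_{t,j})$.
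>    - Ask the query that, on a record with index $j\in\mathcal J_t$, decrypts $e_{t,j}$. It outputs $0$ on inactive indices and when decryption fails. Its description depends only on $\mathcal J_t$ and the ciphertexts.
>    - Let $g_t$ be the sign of the answer. Add $g_t\phi_{t,j}$ to $S_j$ for every $j\in\mathcal J_t$.
> 3. Ask the zero query in any remaining rounds.

The pair $(\mathsf A_1,\mathsf A_2)$ is PPT and balanced. From now on, $t$ indexes the tracing rounds. The score of an inactive index never changes, so that index stays inactive.

**Theorem 3.3** (General form of Theorem 1.3). *Assume that CDH or factoring is hard. There is an absolute constant $C$ for which the following holds. Let $\ell^\varepsilon\le d\le\ell^{1/\varepsilon}$, let $\alpha\le1/10$, let $n\ge\alpha^{-2}$ be an integer, and suppose*
$$\ell\ \ge\ C\left(\alpha^2n^2+\alpha r\sqrt{n\log n}\right).\tag{2}$$
*Then every $(nd,r)$-bounded PPT mechanism fails against $(\mathsf A_1,\mathsf A_2)$ with probability $1-\operatorname{neg}(\ell)$.*

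A mechanism of cost $nd$ makes at most $nd/\log\ell$ interventions. For $d\le\sqrt n$, condition (2) therefore holds with $\ell=O(n^2)$, which gives Theorem 1.3.

If the analyst reads a wrong key in Step 1, the mechanism has already failed. So we may, and do, analyze the game in which Step 2 always uses the true $\mathsf{pk}$. This leaves the failure event unchanged.

### 3.1 Short Advice Exposes Few Records

A *test* is a randomized circuit $\mathsf T$ with output in $[-1,1]$. For a fixed $\mathsf{pk}$ and a uniform sign $b$, define
$$\operatorname{adv}_j(\mathsf T)=\mathbb E\big[b\cdot\mathsf T(\mathsf{Enc}_j(b))\big].$$
A list of pairs $(j,\mathsf T)$ *exposes* an index $j$ if it contains a pair $(j,\mathsf T)$ with $|\operatorname{adv}_j(\mathsf T)|>\gamma$.

**Lemma 3.4.** *Let $\mathsf G$ be a PPT algorithm that maps $(X,\mathsf{pk},\pi_1,\dots,\pi_m)$ to a list of such pairs, and let $h$ be a positive integer. Suppose that for every fixing of the coins of $\mathsf{Setup}$ and $\mathsf G$, the pair $(\mathsf{pk},\text{list})$ takes at most $2^{hL}$ values as $X$ varies. Then, except with negligible probability, the list exposes fewer than $2h+2$ indices.*

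*Proof.* Pad the list to a fixed length $P=\operatorname{poly}(\ell)$. For $z\in\{0,1\}^L$, let $\chi_z(y)=(-1)^{\langle z,y\rangle}$, and define the malformed encryption
$$\mathsf{Enc}^z_j(b)=\big(\mathsf{Send}(\mathsf{pk},j,i,u_i,(-1)^{z_i}u_i)\big)_{i\in[L]},$$
where the $u_i$ are again uniform signs with product $b$. The messages selected by $x_j$ are uniform signs with product $b\chi_z(x_j)$. By privacy and a hybrid argument over $i$,
$$\mathsf{Enc}_j^z(b)\quad\text{is indistinguishable from}\quad\mathsf{Enc}_j(b\chi_z(x_j)).\tag{3}$$
This holds even for a distinguisher that knows $X$ and all the records, and that chooses $j$, $z$ and $b$.

For a pair $(j,\mathsf T)$, define a function and its Fourier coefficients by
$$f(z)=\mathbb E\big[b\cdot\mathsf T(\mathsf{Enc}_j^z(b))\big],\qquad\hat f(y)=\mathbb E_z[f(z)\chi_z(y)].$$
They depend only on $(\mathsf{pk},j,\mathsf T)$. Let $\Delta=\hat f(x_j)-\operatorname{adv}_j(\mathsf T)$.

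We first show that $\Delta$ is small. Consider a distinguisher for (3) that runs $\mathsf G$, picks a uniform pair from the list, and picks uniform $z$ and $b$. On challenge $e$, it computes $\xi=b\chi_z(x_j)\mathsf T(e)$. Given the setup and the pair, $\xi$ has mean $\hat f(x_j)$ on the left side of (3), and mean $\operatorname{adv}_j(\mathsf T)$ on the right side.

The distinguisher also generates its own independent copies $\xi'$ and $\xi''$ of $\xi$, from the left and right sides respectively, each with fresh $z$ and $b$. It outputs $\xi(\xi'-\xi'')/2\in[-1,1]$. Its expected outputs on the two sides differ by $\mathbb E[\Delta^2]/2$, so this quantity is negligible. By Markov's inequality and a union bound, all $P$ pairs satisfy $|\Delta|\le\gamma/2$, except with negligible probability.

In that event, every exposed $j$ satisfies $x_j\in\mathcal Y_j$, where
$$\mathcal Y_j=\{y:\ |\hat f(y)|\ge\gamma/2\text{ for some pair }(j,\mathsf T)\text{ in the list}\}.$$
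Parseval's identity gives $|\mathcal Y_j|\le4P/\gamma^2$. This is the list-size bound familiar from the Goldreich–Levin theorem [GL89].

Now fix the coins of $\mathsf{Setup}$ and $\mathsf G$, which are independent of $X$. The tuple $(\mathcal Y_1,\dots,\mathcal Y_m)$ ranges over at most $2^{hL}$ possibilities. For any one fixed tuple, the probability that a uniform $X$ has $x_j\in\mathcal Y_j$ for at least $2h+2$ indices is at most
$$\big(4mP\gamma^{-2}\,2^{-L}\big)^{2h+2}\le2^{-(h+1)L}.$$
Here we used $4mP\gamma^{-2}=\operatorname{poly}(\ell)\le2^{L/2}$. A union bound over the tuples gives probability at most $2^{-L}$. $\square$

### 3.2 Accuracy Exposes Many Records

Let $\hat g_t$ be the *default sign* in tracing round $t$. This is the sign of the answer that $\mathsf R$ would give if the helper's message in that round were empty. Thus $g_t=\hat g_t$ unless the helper intervenes.

For $j\in\mathcal J_t$, define a test $\mathsf T_{t,j}$. It has hardwired $\mathsf{pk}$, $\mathcal J_t$, and the responder's state and tape at the start of the round. On input $e$, it does the following.

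1. Draw $c\sim\mathrm{Urn}(\mathcal J_t)$, and encrypt $c_i$ to every active $i\ne j$.
2. Form the query, using $e$ as the ciphertext for $j$.
3. Compute the default sign $\hat g$ for this query, and output $(1-\nu_j^2)\hat g$.

Let $\mathbb E_t$ denote expectation given everything before round $t$, including the mechanism's tape. Lemma 2.2(2) gives
$$\big|\mathbb E_t[\hat g_t\phi_{t,j}]\big|\le|\operatorname{adv}_j(\mathsf T_{t,j})|.\tag{4}$$
Let $\mathcal E_t$ be the set of indices exposed by the pairs $(j,\mathsf T_{t',j})$ with $t'\le t$. This set is determined before round $t$ begins.

The next lemma uses no computational assumption.

**Lemma 3.5.** *There are absolute constants $C_0,c_0>0$ for which the following holds. Fix the records and the tape of a mechanism that makes at most $r$ interventions. Suppose $N\ge\alpha^{-2}$ and $k\ge C_0(\alpha^2N^2+\alpha r\sqrt{N\log N})$. Then, over the analyst's coins,*
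$$\Pr\big[\text{all answers are accurate and }|\mathcal E_k|\le N\big]\le e^{-c_0k/(\alpha^2N)}.$$

*Proof.* Split the active indices into exposed and unexposed ones:
$$U_t=\sum_{j\in\mathcal J_t\cap\mathcal E_t}\phi_{t,j},\qquad W_t=\sum_{j\in\mathcal J_t\setminus\mathcal E_t}\phi_{t,j}.$$
By Lemma 2.2(1), $U_t+W_t=B\mu_t$. Put
$$\beta=\frac1{100\alpha}\ge\frac1{10},\qquad\theta=4\sqrt{N\ln N},\qquad Z_t=\hat g_tW_t+2(|W_t|-\theta)^+.$$
Let $I_t$ be the indicator that $|\mathcal E_t|\le N$ and $|\mathcal J_t|\ge0.9m$. It is determined before round $t$. We identify three likely events.

*Event 1: most indices stay active.* At the start of a round, the active scores satisfy $\sum_{j\in\mathcal J_t}S_j^2\le m\sigma^2$. By Lemma 2.2(3),
$$\Pr\Big[\Big|\sum_{j\in\mathcal J_t}S_j\phi_{t,j}\Big|>m\Big]\le2e^{-m/(2\sigma^2)}\le2e^{-k/30}.$$
Event 1 is that this happens in no round. In that case, whichever sign $g_t$ the mechanism chooses, $\sum_jS_j^2$ grows by at most $2m+4m$ per round, since $|\phi_{t,j}|\le2$. Hence at most $6mk/\sigma^2=m/10$ indices ever become inactive.

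*Event 2: the biases are large.* This is the event
$$\sum_tI_t\,(3.28\alpha-|\mu_t|)\le0.05\,\alpha k.$$
We have $B\le\alpha^{-2}\le\alpha^2N^2\le k$, so $0.9m\ge99B$. Apply Fact 2.1(2) to $I_t|\mu_t|$, using Lemma 2.2(4). It shows that Event 2 fails with probability $e^{-\Omega(k)}$.

*Event 3: unexposed indices gain little by default.* This is the event $\sum_tI_tZ_t\le\beta k/2$. Condition on a past with $I_t=1$. Since $W_t=B\mu_t-U_t$ and $B\le N$, Cauchy–Schwarz and Lemma 2.2(3) give
$$\mathbb E_t\,e^{uW_t}\le e^{u^2(B+N)}\le e^{2u^2N}.$$
Thus $\Pr[|W_t|>x]\le2e^{-x^2/(8N)}$. Integrating this tail and using $N\ge100$, we get
$$\mathbb E_t(|W_t|-\theta)^+\le\frac{8N}\theta\,e^{-\theta^2/(8N)}=\frac8{N\theta}\le0.002.$$
By (4), $\mathbb E_t[\hat g_tW_t]\le m\gamma=0.01$. Hence $\mathbb E_tZ_t\le0.014\le\beta/4$. Since $|Z_t|\le3|W_t|$, Fact 2.1(1) applies to $I_tZ_t$ with $V=72N$. So Event 3 fails with probability $e^{-\Omega(\beta^2k/N)}$.

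We have $\sqrt k\le k/(\alpha^2N)\le k$. The three failure probabilities therefore sum to at most $e^{-c_0k/(\alpha^2N)}$ for a small constant $c_0$.

Suppose now that all three events hold, that all answers are accurate, and that $|\mathcal E_k|\le N$. We derive a contradiction. In this situation $I_t=1$ for every $t$.

The true answer in round $t$ is $\mu_t(|\mathcal J_t|+B)/m$. If $|\mu_t|>\alpha/0.9$, accuracy forces $g_t=\operatorname{sign}(\mu_t)$. In every case, then, $g_t\mu_t\ge|\mu_t|-2.23\alpha$. Event 2 and (1) yield
$$\sum_tg_t(U_t+W_t)=B\sum_tg_t\mu_t\ge B\alpha k\ge\beta k.\tag{5}$$

An index is active when it is first exposed, so its score is then at least $-\sigma$. Its final score is at most $\sigma+2$. Summing these changes over the exposed indices gives
$$\sum_tg_tU_t\le N(2\sigma+2).\tag{6}$$

In a round without intervention, $g_tW_t\le Z_t$. In a round with one, $g_tW_t\le\hat g_tW_t+2|W_t|\le Z_t+2\theta$. By Event 3,
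$$\sum_tg_tW_t\le\beta k/2+2r\theta.\tag{7}$$

Combining (5), (6) and (7), we obtain
$$k\le200\,\alpha\big(N(2\sigma+2)+2r\theta\big)=O\big(\alpha N\sqrt k+\alpha r\sqrt{N\log N}\big).$$
This is false when $C_0$ is large enough. $\square$

### 3.3 Proving Theorem 3.3

Let $\mathsf G$ simulate the game and output all the pairs $(j,\mathsf T_{t,j})$. Its coins are the tapes of the analyst and the mechanism. It is PPT because the mechanism is.

Fix these coins. The analyst's behavior is determined by $\mathsf{pk}$ and the answers. The responder's behavior is determined by the queries and the advice. By induction over the rounds, $(\mathsf{pk},w)$ determines all queries, all states of the responder, and hence the list.

We have $|\mathsf{pk}|\le L$ and $d<4L$. By Observation 2.5, the number of possible values of $(\mathsf{pk},w)$ is at most
$$2^{|\mathsf{pk}|+4nd+2}\le2^{20nL}.\tag{8}$$
Lemma 3.4, with $h=20n$, shows that $|\mathcal E_k|\le N:=50n$ except with negligible probability.

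For large $C$, condition (2) implies the hypothesis of Lemma 3.5 for this $N$. The mechanism therefore succeeds with probability at most $\operatorname{neg}(\ell)+e^{-c_0\sqrt k}$, which is negligible. $\square$

### 3.4 Consequences

**Corollary 3.6** (Lower bounds $\Phi_1$ and $\Phi_2$). *Assume that CDH or factoring is hard. There are absolute constants $c,C'>0$ such that the following holds for $\ell^\varepsilon\le d\le\ell^{1/\varepsilon}$, $\alpha\le1/10$ and $\ell\ge C'/\alpha^2$. A PPT mechanism of cost at most $s$ fails against $(\mathsf A_1,\mathsf A_2)$ with probability $1-\operatorname{neg}(\ell)$ in each of these cases:*

1. *It never intervenes, and $s\le c\,\Phi_1$.*
2. *$s\le c\,\Phi_2$.*

*Proof.* Take $n=\lceil\max\{\alpha^{-2},s/d\}\rceil\le2\alpha^{-2}+s/d$. In both cases $s\le cd\sqrt\ell/\alpha$. Hence $n\le\ell$ and
$$\alpha^2n^2\le8\alpha^{-2}+2\alpha^2s^2/d^2\le(8/C'+2c^2)\,\ell.\tag{9}$$
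In the first case $r=0$. In the second case $r\le s/\log\ell$, so
$$\alpha r\sqrt{n\log n}\le\alpha s\sqrt n\le\sqrt2\,s+\alpha s^{3/2}/\sqrt d\le(\sqrt2\,c+c^{3/2})\,\ell.$$
For small $c$ and large $C'$, condition (2) holds. $\square$

**Theorem 3.7** (Lower bound $\Phi_3$). *In the setting of Corollary 3.6, with $c$ small enough, every PPT mechanism with a prescient helper and cost at most $s\le c\,\Phi_3$ fails with probability $1-\operatorname{neg}(\ell)$.*

*Proof.* Take $n$ as above and $N=50n$. Inequality (9) holds because $\Phi_3\le\Phi_1$.

For an advice sequence $w$, let $\mathsf R_w$ be the responder with $w$ hardwired. We regard it as a mechanism with no interventions. Every real execution coincides with the execution against $\mathsf R_w$ for the advice $w$ that was actually sent. Define the tests and the set $\mathcal E_k$ with respect to that $\mathsf R_w$.

These tests can be produced efficiently after simulating the game. For fixed coins, they are determined by $(\mathsf{pk},w)$. So (8) and Lemma 3.4 again give $|\mathcal E_k|\le N$, except with negligible probability.

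Now fix the records and the mechanism's tape. Lemma 3.5, with $r=0$, applies to each fixed $\mathsf R_w$. By a union bound over $w$, the probability that the real execution is accurate and has $|\mathcal E_k|\le N$ is at most
$$2^{4s+2}\,e^{-c_0k/(\alpha^2N)}.$$
Finally, $s\alpha^2N\le50(2s+\alpha^2s^2/d)\le50(2c+c^2)\ell$. For small $c$, the last display is therefore at most $4e^{-c_0k/(2\alpha^2N)}$, which is negligible. $\square$

**Corollary 3.8** (Generic IBE). *Let $\lambda=\ell^{\Theta(1)}$. Assume an IBE scheme, secure against chosen-plaintext attacks, for $2m\lambda$ identities and with keys of length $\kappa\le\ell/2$. Let $\alpha\le 1/10$ and $n\ge\alpha^{-2}$, and suppose (2) holds. Then there is a PPT balanced adversary in dimension $O(\lambda\kappa)$ that defeats every $(n\lambda,r)$-bounded PPT mechanism with probability $1-\operatorname{neg}(\ell)$. This holds even if the responder also gets $n$ samples for free.*

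*Proof.* We build a block OT with $L=\lambda$. $\mathsf{Setup}$ generates keys for all identities $(j,i,a)\in[m]\times[L]\times\{0,1\}$. It lets $\mathsf{pk}$ be the master public key, and lets $\pi_j$ consist of the keys for $(j,i,x_{j,i})$, $i\in[L]$. $\mathsf{Send}$ encrypts $b_a$ to $(j,i,a)$ for $a=0,1$. Privacy is IBE security for the identity $(j,i,1-x_{j,i})$.

Run Algorithms 3.1 and 3.2 with this scheme. Fix all coins other than $X$, including the indices of the free samples. Then $\mathsf{pk}$ is fixed, the samples take at most $2^{nL}$ values, and the advice takes at most $2^{4nL+2}$ values. The bound $2^{20nL}$ of (8) still holds, and the rest of the proof of Theorem 3.3 is unchanged. $\square$

## 4 Constructing Matching Mechanisms

**Theorem 4.1** (Upper bounds of Theorem 1.4). *Let $\ell^{-1/2}\le\alpha\le1/10$. In the $i$-th model of Theorem 1.4, there is a PPT mechanism of cost $\Phi_i\cdot\operatorname{polylog}\ell$ that succeeds with probability at least $9/10$ against every adversary.*

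Throughout this section we condition on $\mathcal D$, and $t$ ranges over all $\ell$ rounds. The proof uses two lemmas.

**Lemma 4.2** (Corrected rounding). *For every $n\le\ell^2$, there is a PPT mechanism of cost $nd+O\big(\frac{\ell\log\ell}{\alpha\sqrt n}\big)$ that succeeds with probability at least $9/10$.*

*Proof.* The summary is a sample $\mathcal S\sim\mathcal D^n$. In round $t$, the shared tape selects an offset $u_t$ uniformly among $\ell^2$ equally spaced points of $[0,\alpha)$. Let $\mathrm{rd}_t$ round to the nearest point of $u_t+\alpha\mathbb Z$.

The helper computes the average $v_t$ of $q_t$ on $\ell^2$ fresh samples. If $\mathrm{rd}_t(v_t)\ne\mathrm{rd}_t(q_t(\mathcal S))$, it sends the index of the grid point $\mathrm{rd}_t(v_t)$, at cost $O(\log\ell)$. Either way the responder knows $\mathrm{rd}_t(v_t)$. It answers this value, clipped to $[-1,1]$.

By Hoeffding's inequality, all the $v_t$ are within $\alpha/2$ of $q_t(\mathcal D)$, except with probability $2\ell e^{-\ell/8}$. In that case all answers are accurate.

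The answers do not depend on $\mathcal S$, so the queries are independent of $\mathcal S$. Hence $\mathbb E|q_t(\mathcal S)-v_t|\le2/\sqrt n$. Over the fresh offset, the two roundings differ with probability at most $|q_t(\mathcal S)-v_t|/\alpha+\ell^{-2}$. The expected number of interventions is therefore at most $3\ell/(\alpha\sqrt n)$.

Let the helper stop intervening after twenty times that number. By Markov's inequality, this changes the execution with probability at most $1/20$. $\square$

**Lemma 4.3** (Selecting the responder's noise). *For every integer $1\le b\le\ell$, there is a PPT mechanism with a prescient helper that succeeds with probability $1-O(1/\ell)$ and has cost*
$$O\big(bd\,\alpha^{-2}\log^2\ell+(\ell/b)\log\ell\big).$$

*Proof.* Put $K=\lceil100\alpha^{-2}\ln\ell\rceil$, $n=\lceil100\,bK\ln\ell\rceil$ and $\eta=(bK)^{-1/2}\le\alpha/2$. To *answer around* a value $v\in[-1,1]$ means to draw $K$ independent signs of mean $v/2$ and output twice their average, clipped to $[-1,1]$. This output is within $\alpha/2$ of $v$, except with probability $2\ell^{-3}$.

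The helper draws independent samples $\mathcal S,\mathcal S_1,\dots,\mathcal S_\ell\sim\mathcal D^n$. Consider first the process that answers around $q_t(\mathcal S_t)$ in round $t$. In that process, $q_t$ is independent of $(\mathcal S,\mathcal S_t)$. By Hoeffding's inequality, with probability $1-O(\ell^{-2})$ all the values $q_t(\mathcal S)$ and $q_t(\mathcal S_t)$ are within $\eta$ of $q_t(\mathcal D)$, and all answers are accurate.

Define the *target process* to answer around the point of $[q_t(\mathcal S)-2\eta,\ q_t(\mathcal S)+2\eta]$ nearest to $q_t(\mathcal S_t)$. It agrees with the previous process on the event just described. So it too is accurate with probability $1-O(\ell^{-2})$.

The responder receives $\mathcal S$ and answers around $q_t(\mathcal S)$. Divide the rounds into blocks of at most $b$. For each block, the shared tape contains $\ell^3$ independent segments of coins, and the helper tells the responder which segment to use.

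Fix the samples, the analyst's tape and the history before a block. Let $P$ and $Q$ be the laws of the block's signs under the target process and under the responder's rule. Given any prefix, the means of the next sign differ by at most $\eta$, and its mean under $Q$ lies in $[-1/2,1/2]$. The $\chi^2$-divergence for that sign is thus at most $4\eta^2/3$. It follows that
$$\mathbb E_P[P/Q]\le(1+4\eta^2/3)^{bK}<4,\qquad\text{and so}\qquad\Pr_P[P/Q>\ell^2]\le4\ell^{-2}.$$

The helper knows the analyst's code and tape. It can therefore simulate the block on each segment and compute the ratio $P/Q$ of the outcome. It accepts the segment with probability $\min\{1,P/(\ell^2Q)\}$, and selects the first accepted segment.

Each trial accepts with probability at least $\ell^{-2}(1-4\ell^{-2})$. So some segment is accepted, except with probability $e^{-\Omega(\ell)}$. The accepted outcome has law proportional to $\min\{P,\ell^2Q\}$, which is within total variation distance $4\ell^{-2}$ of $P$.

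Summing over the blocks, the execution is within distance $O(1/\ell)$ of the target process. The helper can make all its selections before the game starts. Its summary consists of $\mathcal S$ and $\lceil\ell/b\rceil$ indices of $O(\log\ell)$ bits each. $\square$

### 4.1 Proving Theorem 4.1

Sending the samples required by Theorem 2.6 costs $\Phi_1\cdot\operatorname{polylog}\ell$, since $\alpha^{-2}\le\sqrt\ell/\alpha$. This settles the first model and the first term of $\Phi_2$.

Sending $\mathrm{rd}_t(v_t)$ in every round costs $O(\ell\log\ell)$. This gives the term $\ell$ in $\Phi_2$ and $\Phi_3$.

The two remaining terms are smaller than $\ell$ only if $d<\alpha^2\ell$, so assume this. Lemma 4.2 with $n=\lceil(\ell/(\alpha d))^{2/3}\rceil$ gives cost $O(d^{1/3}(\ell/\alpha)^{2/3}\log\ell)$. Lemma 4.3 with $b=\lceil\alpha\sqrt{\ell/d}\,\rceil$ gives cost $O(\alpha^{-1}\sqrt{d\ell}\,\log^2\ell)$. $\square$

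## A Proving Theorem 2.4

We follow the Merkle-tree construction of [CDG+17]. It uses two known primitives, both available if CDH or factoring is hard.

**Chameleon encryption** [DG17]. We fix the coins of the hash and discard its trapdoor. What remains is a random key $\mathsf{hk}$ of length $\operatorname{poly}(\lambda)$, which defines an efficient function $\mathsf{Hash}:\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$. Anyone holding $\mathsf{hk}$ can encrypt a message to a triple $(y,i,a)$. A string $v$ decrypts messages sent to $(\mathsf{Hash}(v),i,v_i)$. Messages sent to $(\mathsf{Hash}(v),i,1-v_i)$ are computationally hidden, even from an adversary that chooses $v$ and $i$ after seeing $\mathsf{hk}$.

**Garbled circuits** (Yao; see [LP09]). Garbling a circuit $G$ produces $\tilde G$ and two $\lambda$-bit labels for each input wire. From $\tilde G$ and the labels selected by an input $v$, one can compute $G(v)$. These objects can be simulated, up to computational indistinguishability, from $G(v)$ and the size of $G$.

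For a family $\Lambda=(\Lambda_{i,a})$ of labels for $2\lambda$ wires, let $\mathsf{Lock}(y,\Lambda)$ encrypt each $\Lambda_{i,a}$ to $(y,i,a)$.

**Setup.** Cut $X$ into $\lambda$-bit leaves, and build a binary Merkle tree over them using $\mathsf{Hash}$. Let $\mathsf{pk}$ consist of $\mathsf{hk}$ and the root value $y_1$. Each block $x_j$ occupies a complete subtree. Let $\pi_j$ list the $\log m$ siblings along the path from that subtree to the root.

Let $D=\log(mL/\lambda)$. From $(x_j,\pi_j)$, one can compute the strings $v_1,\dots,v_D\in\{0,1\}^{2\lambda}$ on the path to position $(j,i)$. Here $v_e$ is the pair of children of the $e$-th node on the path. Thus $\mathsf{Hash}(v_1)=y_1$, the value $\mathsf{Hash}(v_{e+1})$ is a specified half of $v_e$, and $x_{j,i}$ is a specified bit of $v_D$. These positions depend only on $(j,i)$.

**Send.** Let $G_D(v)$ output $b_a$, where $a$ is the specified bit of $v$. Garble it, with labels $\Lambda^D$. For $e=D-1,\dots,1$, let $G_e(v)$ output $\mathsf{Lock}(y,\Lambda^{e+1})$, where $y$ is the specified half of $v$ and fresh encryption coins are hardwired. Garble $G_e$, with labels $\Lambda^e$. Output
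$$\mathsf{Lock}(y_1,\Lambda^1),\ \tilde G_1,\dots,\tilde G_D.$$
Each circuit contains only the input labels of the next one, so each has size $\operatorname{poly}(\lambda)$.

**Receive.** Use $v_1$ to decrypt the labels it selects, and evaluate $\tilde G_1$. The result is $\mathsf{Lock}(\mathsf{Hash}(v_2),\Lambda^2)$. Continue with $v_2,\dots,v_D$. The last circuit outputs $b_{x_{j,i}}$.

**Privacy.** Proceed by hybrids over $e=1,\dots,D$. At step $e$, all earlier garbled circuits have been replaced by simulations. Apart from their role in $\tilde G_e$, the labels $\Lambda^e$ then enter the ciphertext only through $\mathsf{Lock}(\mathsf{Hash}(v_e),\Lambda^e)$, computed with fresh coins.

By the security of chameleon encryption, we may replace the labels not selected by $v_e$ with zeros inside this lock. By the security of garbling, we may then simulate $\tilde G_e$ and the selected labels from $G_e(v_e)$. Both reductions know $X$, so they can supply the distinguisher with $X$ and all the $\pi_j$.

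After step $D$, the ciphertext depends on $(b_0,b_1)$ only through $b_{x_{j,i}}$. Both distributions in Definition 2.3 are therefore indistinguishable from the same simulated one. $\square$
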